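# A Cartan–Dieudonné Theorem for Symmetric Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric quadratic matrix polynomials can be deflated by elementary structure-preserving transformations (SPTs). We ask whether elementary SPTs generate all SPTs, and how many are needed. Let $P$ be a real or complex symmetric matrix polynomial of order $n\ge3$ and degree $d\ge2$, with nonsingular leading coefficient and with no root common to all its entries. We describe explicit elementary SPTs, called reflectors, and prove that over $\mathbb C$ every SPT of $P$ is a product of at most $2n\lfloor d/2\rfloor$ reflectors and a constant congruence. For a generic SPT the least number is exactly $n\lfloor d/2\rfloor$, except that for even $d$ it is one less on one of two components. A real SPT has a real factorization, with conjugate pairs of reflectors allowed, if and only if it preserves the inertia of the leading coefficient. Finally, any $d$ eigenvalues of a generic $P$ can be deflated by $d-1$ complex reflectors, and by no fewer if $n\ge d$.

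**AMS subject classifications:** 15A22, 15A23, 65F15

**Key words:** deflation, symmetric matrix polynomials, structure-preserving transformations, reflectors.

## 1 Introduction

Consider a symmetric matrix polynomial

$$P(\lambda)=\lambda^dP_d+\cdots+\lambda P_1+P_0,\qquad P_j=P_j^{\mathrm T}\in\mathbb C^{n\times n},$$

with $P_d$ nonsingular. To deflate $d$ of its eigenvalues is to replace it by an isospectral symmetric polynomial $\operatorname{diag}(q(\lambda),P_*(\lambda))$ of the same degree, where the scalar polynomial $q$ has those eigenvalues as roots. For $d\ge2$ a constant congruence can rarely do this. One uses instead a structure-preserving transformation (SPT), which is a congruence taking the standard symmetric linearization of $P$ to that of another polynomial [5].

For $d=2$, Tisseur et al. [14] performed the deflation with *elementary* SPTs, which have the form

$$T=I_{dn}+(I_d\otimes a)B_0^{\mathrm T},\qquad a\in\mathbb C^n,\quad B_0\in\mathbb C^{dn\times d}.\tag{1.1}$$

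Liang [12] reduced the search for the best conditioned one to a small optimization problem. Garvey et al. [6] parameterized SPTs in every degree and constructed SPTs that are low-rank modifications of the identity.

In this line of work, elementary SPTs play the role that Householder reflectors play for matrices. Householder reflectors suffice for every orthogonal reduction, because of the Cartan–Dieudonné theorem. To our knowledge, there is no corresponding theorem for SPTs. It is therefore unclear whether an algorithm built from elementary steps can reach a prescribed reduced form, or the best conditioned of all deflations, and how many steps it needs. The difficulty is that each step changes the polynomial, and with it the set of admissible next steps.

We prove such a theorem in every degree. For $n\ge3$, the only further assumption is that $P(z)\neq0$ for all $z$. Every SPT then needs at most $2n\lfloor d/2\rfloor$ elementary factors over $\mathbb C$, and for a generic SPT the least number equals the rank of one corner of its matrix.

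Several ideas come from elsewhere. Our elementary step is Kneser's neighbor construction [10] for lattices over $\mathbb C[\lambda]$, and Lemma 4.3 adapts the classical weak approximation argument for rotations [13, §101]. Formula (4.2) parallels the realization of $J$-unitary rational functions [1]. The passage from generic to all SPTs by doubling is used for tensor rank in [2]. The generic count also has geometric precedents in special cases. For $d=2$ it reflects the geometry of maximal isotropic subspaces, and for $n=2$ Jacobi inversion. For cubics with simple eigenvalues it corresponds to the description by Ji and Suzuki [8] of linear spaces on an intersection of two quadrics.

Section 2 states the results. Section 3 identifies SPTs with the points of a smooth variety, and Section 4 parameterizes this variety by rational matrix functions. Section 5 counts the poles that these functions need. The proofs are completed in Section 6, and Section 7 lists what remains open.

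**Notation.** The transpose involves no conjugation, and $\lambda(P)$ is the spectrum of $P$. Throughout, $n,d\ge2$ and $m=\lfloor d/2\rfloor$. The blocks of $v\in\mathbb C^{dn}$ are $v_0,\dots,v_{d-1}$. *Generic* means on a dense Zariski open set. We use Chevalley's theorem that images of constructible sets are constructible. We also use that a constructible subset of an irreducible variety which contains a nonempty Euclidean open set contains a dense Zariski open set.

## 2 State the problem

Write

$$A=\begin{bmatrix}0&I&&\\&\ddots&\ddots&\\&&0&I\\-P_d^{-1}P_0&\cdots&\cdots&-P_d^{-1}P_{d-1}\end{bmatrix},\qquad B=[P_{i+j+1}]_{i,j=0}^{d-1},\qquad \Lambda(\lambda)=\begin{bmatrix}I\\\lambda I\\\vdots\\\lambda^{d-1}I\end{bmatrix},$$

with $P_j=0$ for $j>d$. Then $\lambda B-BA$ is a symmetric linearization of $P$ [7]. A nonsingular $T$ is an *SPT of $P$* if

$$T^{\mathrm T}BT=\widetilde B,\qquad T^{-1}AT=\widetilde A,$$

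where $\widetilde A,\widetilde B$ belong to a symmetric polynomial $\widetilde P$ of the same order and degree, with $\widetilde P_d$ nonsingular. For example, $I_d\otimes S$ gives the constant congruence $\widetilde P=S^{\mathrm T}PS$.

Choose $\mu\in\mathbb C$ and $a\in\mathbb C^n$ with

$$\mu\notin\lambda(P),\qquad a^{\mathrm T}P(\mu)a=0,\qquad a^{\mathrm T}P'(\mu)a\ne0,\tag{2.1}$$

and put

$$w=P(\mu)a,\qquad u=\Lambda(\mu)a,\qquad c=\frac{2}{a^{\mathrm T}P'(\mu)a}.$$

Let $N_\mu$ be the strictly lower triangular $d\times d$ matrix with $(j,i)$ entry $\mu^{j-1-i}$ for $i<j$. The *reflector* with pole $\mu$ and vector $a$ is

$$T=(I-c\,uu^{\mathrm T}B)(I-c\,N_\mu\otimes aw^{\mathrm T}).\tag{2.2}$$

It has the form (1.1). By Lemmas 3.2 and 4.1 below, it is an SPT and produces

$$\widetilde P(\lambda)=\Big(I-\frac{c\,wa^{\mathrm T}}{\lambda-\mu}\Big)P(\lambda)\Big(I-\frac{c\,aw^{\mathrm T}}{\lambda-\mu}\Big).\tag{2.3}$$

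If $P(\lambda)a=w+(\lambda-\mu)p(\lambda)$, this reads

$$\widetilde P=P-c\,(pw^{\mathrm T}+wp^{\mathrm T})+c^2\,\frac{a^{\mathrm T}(p(\lambda)-p(\mu))}{\lambda-\mu}\,ww^{\mathrm T}.$$

Thus $P_d$ is unchanged, every other coefficient receives an update of rank at most two, and the cost is $O(dn^2)$.

**Example 2.1.** With $\mu=0$ and $a=e_1$,

$$P=\begin{bmatrix}\lambda^3-\lambda&1\\1&\lambda^3\end{bmatrix}\quad\text{becomes}\quad\widetilde P=\begin{bmatrix}\lambda^3-\lambda&2\lambda^2-1\\2\lambda^2-1&\lambda^3+4\lambda\end{bmatrix}.$$

Both have determinant $\lambda^6-\lambda^4-1$.

A *factorization* of an SPT is an expression

$$T=T_1\cdots T_k(I_d\otimes S),$$

where each $T_i$ is a reflector of the polynomial produced by the preceding factors. Let $\ell(T)$ be the least possible $k$. The factorization is *real* if $S$ is real and the sequence splits into real reflectors and adjacent pairs that have conjugate poles and a real product.

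Let $r(T)$ be the rank of the corner of $T$ formed by its first $m$ block rows and last $d-m$ block columns. We assume:

**(H)** $P(z)\ne0$ for all $z\in\mathbb C$; and if $n=2$, then $\det P$ is not a square in $\mathbb C[\lambda]$.

This holds whenever the eigenvalues are simple, but it also allows multiple and defective eigenvalues. It is inherited by $\widetilde P$, because $\det P$ is proportional to $\det(\lambda I-A)$ and $\dim\ker P(z)=\dim\ker(zI-A)$.

**Theorem 2.1.** *Let $P$ be symmetric with $P_d$ nonsingular, and assume (H).*

*(a) Every SPT $T$ of $P$ has a factorization over $\mathbb C$, and*

$$r(T)\le\ell(T)\le2nm.$$

*The upper bound also holds if the poles must avoid a given finite set.*

*(b) The SPTs of $P$ form a smooth variety. If $d$ is odd, it is irreducible and $\ell(T)=r(T)=nm$ generically. If $d$ is even, it has two components, on which generically $\ell(T)=r(T)=nm$ and $\ell(T)=r(T)=nm-1$ respectively.*

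*(c) Let $P$ and $T$ be real. Then $T$ has a real factorization if and only if $P_d$ and $\widetilde P_d$ have the same inertia, which is automatic for odd $d$. In that case $2nm$ reflectors suffice.*

For $d\le3$ every SPT of the form (1.1) has $r(T)\le1$, and $r$ is subadditive (Section 3). So for quadratics and cubics, other elementary SPTs cannot improve the count in (b).

Some assumption like (H) is needed. The polynomial $\lambda^2I$ has no reflector, yet $\left[\begin{smallmatrix}I&W\\0&I\end{smallmatrix}\right]$ is an SPT of it for every skew-symmetric $W$. If only the resulting polynomial matters, we can drop both (H) and the nonsingularity of $P_d$ when $n\ge3$.

**Corollary 2.2.** *Let $n\ge3$. Two regular complex symmetric $n\times n$ polynomials, both regarded as having degree $d$, have the same finite and infinite elementary divisors if and only if one is obtained from the other by at most $2nm$ updates (2.3) and a constant congruence.*

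A single deflation needs far fewer steps.

**Theorem 2.3.** *For a generic complex symmetric $P$, any $d$ of its eigenvalues can be deflated by $d-1$ complex reflectors and a constant congruence. If $n\ge d$, fewer reflectors do not suffice.*

For $d=2$ this is the single elementary step of [12, 14].

## 3 Reformulate the problem

Write $\langle U,V\rangle=U^{\mathrm T}BV$, so that $A$ is self-adjoint. Let $X=[0\ \cdots\ 0\ \ P_d^{-1}]^{\mathrm T}$. Direct calculation gives

$$(\lambda I-A)\Lambda(\lambda)=XP(\lambda),\qquad \langle A^jX,v\rangle=v_j\ \ (j<d),\qquad \langle\Lambda(\mu),\Lambda(\lambda)\rangle=\frac{P(\mu)-P(\lambda)}{\mu-\lambda}.\tag{3.1}$$

Call $\Xi\in\mathbb C^{dn\times n}$ a *frame* if

$$\langle\Xi,A^j\Xi\rangle=0\quad(0\le j\le d-2),\qquad\det\langle\Xi,A^{d-1}\Xi\rangle\ne0.$$

Let $\mathcal F$ be the set of frames. It contains $X$. The first part of the next lemma is a form of the theory of standard triples [7].

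**Lemma 3.1.** *The map $T\mapsto\Xi=T\widetilde X$ is a bijection from the SPTs onto $\mathcal F$, and*

$$(T^{-1}v)_j=\langle A^j\Xi,v\rangle,\qquad\widetilde P(\lambda)^{-1}=\langle\Xi,(\lambda I-A)^{-1}\Xi\rangle.\tag{3.2}$$

*The variety $\mathcal F$ is smooth. In the coordinates $W_j=\langle A^j\Xi,\dot\Xi\rangle$, its tangent space at $\Xi$ consists of all $\dot\Xi$ with $W_0,\dots,W_{d-2}$ skew-symmetric.*

*Proof.* If $T$ is an SPT, then (3.1) for $\widetilde P$ shows that $T\widetilde X$ is a frame satisfying (3.2).

Conversely, given a frame, define $T^{-1}$ by (3.2). The matrix $T^{-1}[\Xi\ \cdots\ A^{d-1}\Xi]$ is block anti-triangular with nonsingular anti-diagonal blocks, so both factors are nonsingular. By construction, $T^{-1}AT$ is a block companion matrix, and only the last block of $T^{-1}\Xi$ is nonzero. Hence these are $\widetilde A$ and $\widetilde X$ for a unique polynomial $\widetilde P$.

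The first identity in (3.1) gives the second formula in (3.2), so $\widetilde P$ is symmetric. Multiplying either $T^{\mathrm T}BT$ or $\widetilde B$ on the left by $(\widetilde A^j\widetilde X)^{\mathrm T}$ gives the $j$th block row of $I$. Hence $T^{\mathrm T}BT=\widetilde B$.

Finally, $\dot\Xi\mapsto(W_0,\dots,W_{d-1})$ is invertible, and the differential of $\langle\Xi,A^j\Xi\rangle$ is $W_j+W_j^{\mathrm T}$. So the defining equations, as maps into symmetric matrices, have a surjective differential. □

Replacing $\Xi$ by $\Xi S$ replaces $T$ by $T(I_d\otimes S^{-\mathrm T})$. These changes give exactly the tangent vectors with $W_0=\cdots=W_{d-2}=0$. Also, $T$ maps the frames of $\widetilde P$ onto those of $P$, so any frame can serve as the starting point.

Let $\mathcal E$ be the space of vectors whose first $m$ blocks vanish. Then $r(T)=\dim(\mathcal E+T\mathcal E)-\dim\mathcal E$, and therefore

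$$r(T^{-1})=r(T),\qquad r(T_1T_2)\le r(T_1)+r(T_2).\tag{3.3}$$

**Lemma 3.2.** *The reflector (2.2) is the SPT with frame $\Xi=X-c\,ua^{\mathrm T}$. It satisfies $\det T=-1$, $r(T)\le1$ and $Tu=-u$. Its inverse is the reflector of $\widetilde P$ with the same $\mu$ and $a$.*

*Proof.* By (3.1), $\langle u,u\rangle=2/c$. So $\rho=I-c\,uu^{\mathrm T}B$ is a reflection preserving $\langle\cdot,\cdot\rangle$, and $\Xi=\rho X$. From $Au=\mu u-Xw$ and $a^{\mathrm T}w=0$ we get

$$A^j\Xi=\rho\Big(A^jX+c\sum_{i<j}\mu^{j-1-i}A^iXwa^{\mathrm T}\Big),\qquad j<d.$$

Hence $\langle\Xi,A^j\Xi\rangle=\langle X,A^jX\rangle$ for $j<d$, and $\Xi$ is a frame. By (3.2), $T^{-1}=(I+cN_\mu\otimes aw^{\mathrm T})\rho$. This gives (2.2) and the three stated properties.

Since $Xw=\Xi w$, we have $(\mu I-\widetilde A)u=-\widetilde Xw$, that is, $\widetilde P(\mu)a=-w$. Also $u^{\mathrm T}\widetilde Bu=2/c$. So $(\mu,a)$ defines a reflector of $\widetilde P$. Its frame $\widetilde X-c\,ua^{\mathrm T}$ is mapped by $T$ to $X$, so this reflector is $T^{-1}$. □

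We need one more tool. Let $\Xi$ have columns $\xi_i$, and let $f=(f_i)$ be a vector function analytic near $\lambda(P)$. Define $\Xi\circ f=\sum_if_i(A)\xi_i$, and extend this columnwise to matrix functions. Then

$$(\Xi\circ H)\circ f=\Xi\circ(Hf),\qquad X\circ(Pf)=0,\tag{3.4}$$

where the second identity follows from Cauchy's formula and (3.1).

For scalar $\varphi$, the function $(\lambda I-A)^{-1}(\varphi(\lambda)I-\varphi(A))$ is analytic near $\lambda(P)$. Hence, for a frame $\Xi$ with polynomial $\widetilde P$,

$$f^{\mathrm T}\widetilde P^{-1}g-\langle\Xi\circ f,(\lambda I-A)^{-1}(\Xi\circ g)\rangle\quad\text{is analytic near }\lambda(P).\tag{3.5}$$

Finally, if $P(z)x=0$, then $A\Lambda(z)x=z\Lambda(z)x$, and so

$$\langle X\circ H,\Lambda(z)x\rangle=H(z)^{\mathrm T}x.\tag{3.6}$$

When $X\circ H$ is a frame, this is the corresponding eigenvector of $\widetilde P$.

## 4 Parameterize the transformations

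Assume (H), and fix a finite set $\Sigma\supset\lambda(P)$. Call a rational $n\times n$ matrix $H$ a *filter* if:

- it is analytic on $\Sigma\cup\{\infty\}$, with $H(\infty)$ nonsingular;
- its poles are simple, with residues of rank one;
- $H^{\mathrm T}P^{-1}H$ has no poles outside $\lambda(P)$.

Let

$$\mathcal C=\{(\mu,a):\ \mu\notin\Sigma,\ a\ne0,\ a^{\mathrm T}P(\mu)a=0\}.$$

Take $\delta=(\mu_i,a_i)_{i=1}^k\in\mathcal C^k$ with distinct $\mu_i$. Put $w_i=P(\mu_i)a_i$, $R=[w_1\ \cdots\ w_k]$, $Y=[a_1\ \cdots\ a_k]^{\mathrm T}$ and $Z=\operatorname{diag}(\mu_i)$. Define the $k\times k$ matrix $\Gamma$ by

$$\Gamma_{ii}=\tfrac12a_i^{\mathrm T}P'(\mu_i)a_i,\qquad\Gamma_{ij}=\frac{a_i^{\mathrm T}w_j}{\mu_j-\mu_i}\quad(i\ne j).$$

Then

$$\Gamma Z-Z\Gamma=YR.\tag{4.1}$$

Let $\mathcal D_k$ be the set of such $\delta$ with $\Gamma$ nonsingular. For $\delta\in\mathcal D_k$, write $G=\Gamma^{-1}Y=[h_1\ \cdots\ h_k]^{\mathrm T}$ and

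$$H_\delta(\lambda)=I+R(\lambda I-Z)^{-1}G=I+\sum_{i=1}^k\frac{w_ih_i^{\mathrm T}}{\lambda-\mu_i}.\tag{4.2}$$

This function is unchanged by reordering the pairs or scaling the $a_i$.

**Lemma 4.1.** *If $H$ is a filter, then $X\circ H$ is a frame, and its polynomial satisfies $\widetilde P^{-1}=H^{\mathrm T}P^{-1}H$. In particular $\det H$ is a nonzero constant. The filters with $k$ poles are exactly the functions $H_\delta S$ with $\delta\in\mathcal D_k$ and $S\in GL_n(\mathbb C)$.*

*Proof.* Let $\Xi=X\circ H$. By (3.5), $H^{\mathrm T}P^{-1}H-\langle\Xi,(\lambda I-A)^{-1}\Xi\rangle$ is entire. It vanishes at infinity, so it is zero. Expanding at infinity shows that $\Xi$ is a frame. Then $\det H$ is constant because $\det\widetilde P/\det P$ is.

Now let $H=I+\sum w_ih_i^{\mathrm T}/(\lambda-\mu_i)$, with arbitrary nonzero $w_i,h_i$ and distinct $\mu_i\notin\Sigma$. Set $a_i=P(\mu_i)^{-1}w_i$. The principal part of $H^{\mathrm T}P^{-1}H$ at $\mu_i$ is

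$$\frac{(a_i^{\mathrm T}P(\mu_i)a_i)\,h_ih_i^{\mathrm T}}{(\lambda-\mu_i)^2}+\frac{h_iy_i^{\mathrm T}+y_ih_i^{\mathrm T}}{\lambda-\mu_i},\qquad y_i=a_i-\sum_j\Gamma_{ij}h_j.$$

So $H$ is a filter if and only if $\delta\in\mathcal C^k$ and $\Gamma G=Y$.

In that case $\Gamma$ is nonsingular. Indeed, $x^{\mathrm T}\Gamma=0$ implies $x^{\mathrm T}Y=0$, and then $x^{\mathrm T}Z\Gamma=0$ by (4.1). A nonzero left kernel would thus be invariant under $Z$ and contain some $e_i$, forcing $a_i=0$.

Conversely, for $\delta\in\mathcal D_k$ we must check that $h_i\ne0$. By (4.1), $Z\Gamma^{-1}-\Gamma^{-1}Z=GR\Gamma^{-1}$. If $h_i=0$, the $i$th row of $\Gamma^{-1}$ is therefore a nonzero multiple of $e_i^{\mathrm T}$. But then $h_i$ is a nonzero multiple of $a_i$, a contradiction. □

For $k=1$ we get $H_\delta=I+c\,wa^{\mathrm T}/(\lambda-\mu)$ and $X\circ H_\delta=X-c\,ua^{\mathrm T}$. This proves (2.3), and we call this filter a reflector too. By (3.4), composing SPTs corresponds to multiplying these functions. A constant factor can be moved past a reflector, since conjugating the filter by a constant matrix gives a reflector of the congruent polynomial.

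Call $\delta\in\mathcal D_k$ *factorable* if, for every ordering of its poles, $H_\delta$ is a product of $k$ successive reflectors with the poles in that order.

**Lemma 4.2.** *The variety $\mathcal D_k$ is nonempty, smooth and irreducible. It has a dense Zariski open subset $\mathcal G_k$, invariant under reordering and scaling, on which $\delta$ is factorable and*

$$\operatorname{rank}[Y\ \ ZY\ \cdots\ Z^{m-1}Y]=\operatorname{rank}[G\ \ ZG\ \cdots\ Z^{m-1}G]=\min(k,nm).\tag{4.3}$$

*Proof.* Since $P(\mu)a\ne0$ on $\mathcal C$, this set is smooth and its projection onto $\mathbb C\setminus\Sigma$ is a surjective submersion. For $n\ge3$ the fibers are connected. For $n=2$ the two isotropic lines are interchanged by a loop around a root of $\det P$ of odd multiplicity. So $\mathcal C$ is connected, hence irreducible, and so is $\mathcal C^k$.

The function $a^{\mathrm T}P'(\mu)a$ does not vanish identically on $\mathcal C$. Otherwise $P'(\mu)$ would be proportional to $P(\mu)$ for every $\mu\notin\Sigma$. Then $P$ would be a scalar polynomial times a constant matrix, contrary to (H).

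We now argue by induction. Let $\delta^-$ consist of the first $k-1$ pairs. Suppose $H_{\delta^-}$ is a product of reflectors, and let $\widehat P$ be the polynomial it produces. Away from the earlier poles, the substitution

$$\hat a=H_{\delta^-}(\mu)^{\mathrm T}a\tag{4.4}$$

identifies $\mathcal C$ with the corresponding set for $\widehat P$. Moreover $H_{\delta^-}(\mu)\widehat P(\mu)\hat a=P(\mu)a$.

Since $\widehat P$ satisfies (H), the condition $\hat a_k^{\mathrm T}\widehat P'(\mu_k)\hat a_k\ne0$ holds on a nonempty Zariski open set of $\delta$. There $(\mu_k,\hat a_k)$ defines a reflector $H_k$ of $\widehat P$. The product $H_{\delta^-}H_k$ is a filter whose residues have column directions $w_1,\dots,w_k$. By Lemma 4.1, $\delta\in\mathcal D_k$ and $H_\delta=H_{\delta^-}H_k$. Intersecting over all orderings shows that generic $\delta$ are factorable.

The vectors $(a,\mu a,\dots,\mu^{m-1}a)$ with $(\mu,a)\in\mathcal C$ span $\mathbb C^{nm}$. Indeed, the isotropic vectors of each $P(\mu)$ span $\mathbb C^n$, so a polynomial vector $f$ with $f(\mu)^{\mathrm T}a=0$ on $\mathcal C$ is zero. This gives the first rank in (4.3) generically. The two ranks agree because $\Gamma G=Y$ and $\Gamma Z\Gamma^{-1}=Z+YR\Gamma^{-1}$, and adding a matrix with range in that of $Y$ does not change the Krylov spaces of $Y$. □

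Next we show that filters reach every frame.

**Lemma 4.3.** *For every frame $\Xi$ there are two filters $H$, with opposite determinants, such that $\Xi=X\circ H$.*

*Proof.* Call a meromorphic $H$ an *isometry* if $H^{\mathrm T}P^{-1}H=\widetilde P^{-1}$. Its determinant is a nonzero constant. The reflections of the form $P^{-1}$ are

$$\sigma_v=I-\frac{2Pvv^{\mathrm T}}{v^{\mathrm T}Pv}.$$

Since $[X\ \cdots\ A^{d-1}X]$ is nonsingular, $\Xi=X\circ H_0$ for a polynomial matrix $H_0$.

*Step 1: near each $z\in\mathbb C\cup\{\infty\}$ there is an analytic isometry $H_z$, with determinant of either sign. For finite $z$ it can be chosen so that $P^{-1}(H_z-H_0)$ is analytic at $z$.*

Let $z$ be finite. If $P(z)x=0$ and $H_0(z)^{\mathrm T}x=0$, then by (3.6) the vector $\Lambda(z)x$ is orthogonal to every $A^j\Xi$, so $x=0$. Hence $[H_0(z)\ \ P(z)]$ has full row rank, and $H_1=H_0+PK$ is nonsingular at $z$ for some constant $K$. By (3.4) and (3.5),

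$$H_1^{-\mathrm T}\widetilde P^{-1}H_1^{-1}=P^{-1}+E,$$

with $E$ symmetric and analytic at $z$. Taking determinants shows that $I+PE$ is nonsingular at $z$.

Let $\varphi$ be an analytic square root near $1$ and near the eigenvalues of $(I+PE)(z)$, with $\varphi(1)=1$. Put $J=\varphi(I+PE)$. Then $P^{-1}(J-I)$ is analytic, and

$$J^{\mathrm T}P^{-1}J=P^{-1}J^2=P^{-1}+E.$$

So $H_z=JH_1$ is as required.

At infinity, take for $H_\infty$ a square root of $P\widetilde P^{-1}$, defined by the functional calculus. To change the sign of the determinant, multiply $H_z$ on the left by $\sigma_a$, where $a$ is constant and $a^{\mathrm T}P(z)a\ne0$. Such an $a$ exists by (H). At infinity require $a^{\mathrm T}P_da\ne0$ instead.

*Step 2: there is a rational isometry $H_*$, with determinant of either sign.*

By Tsen's theorem, every quadratic form in at least three variables over $\mathbb C(\lambda)$ is isotropic. Consequently, nondegenerate forms over this field are classified by their dimension and their determinant modulo squares [11]. This gives $H_*$, and a reflection changes the sign.

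*Step 3: correct $H_*$ to a filter.*

Let $\Sigma_*$ consist of $\Sigma$, the poles of $H_*$, and $\infty$. For $z\in\Sigma_*$ choose $H_z$ with $\det H_z=\det H_*$. Then $H_zH_*^{-1}$ preserves the form $P^{-1}$ and has determinant one. By the classical Cartan–Dieudonné theorem [11] over the field of meromorphic germs at $z$, it is a product of an even number of reflections. After inserting repeated reflections, we have

$$H_z=\sigma_{v_{z,1}}\cdots\sigma_{v_{z,t}}H_*,$$

with $t$ independent of $z$. Scale each $v_{z,i}$ to be analytic at $z$.

For a large integer $\omega$, let $s=\prod(\lambda-z)^\omega$ over the finite $z\in\Sigma_*$. By Hermite interpolation, choose a polynomial vector $v_i^0$ of degree less than $\deg s$ that agrees with each finite $v_{z,i}$ to order $\omega$. Put $v_i=v_i^0+sg_i$ with $\deg g_i\le\omega$. Choose the $\omega$ highest coefficients of $g_i$ so that

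$$\lambda^{-\omega-\deg s}v_i=v_{\infty,i}+O(\lambda^{-\omega}).$$

The constant term $b_i$ of $g_i$ remains free. For $\omega$ large, the isometry

$$H=\sigma_{v_1}\cdots\sigma_{v_t}H_*$$

agrees with each $H_z$ to order at least $dn$. Hence it is analytic on $\Sigma_*$, and $X\circ H=\Xi$ by (3.4).

Outside $\Sigma_*$ write $v_i/s=y_i(\lambda)+b_i$. Since $n\ge2$, this vector is nowhere zero for almost all $b_i$. Wherever it is nonzero, $(y_i+b_i)^{\mathrm T}P(y_i+b_i)$ has nonzero gradient in $b_i$. By Sard's theorem, for almost all $b_i$ the zeros of $v_i^{\mathrm T}Pv_i$ outside $\Sigma_*$ are simple, and they avoid any given finite set.

Choose $b_1,\dots,b_t$ successively so that all these zeros are distinct. At each of them exactly one factor of $H$ has a pole, which is simple with a residue of rank one, and the other factors are invertible. So $H$ is a filter, and $\det H=\det H_*$. □

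In summary, $\mathcal F$ is the union of the images of the maps

$$\Phi_k:\mathcal D_k\times GL_n(\mathbb C)\to\mathcal F,\qquad\Phi_k(\delta,S)=(X\circ H_\delta)S,\qquad k\ge0.$$

So far there is no bound on $k$, and $\delta$ need not be factorable.

## 5 Count the reflectors

First we calculate the differential of $\Phi_k$.

**Lemma 5.1.** *Let $\delta$ be factorable. For every $i$ and every $b\in\mathbb C^n$, the image of $\mathrm d\Phi_k$ at $(\delta,I)$ contains the tangent vectors with*

$$W_j=\mu_i^j(h_ib^{\mathrm T}-bh_i^{\mathrm T})\quad(j\le d-2),\qquad W_{d-1}\text{ arbitrary}.$$

*Proof.* Order the factors so that $\mu=\mu_i$ comes last, and let $a,u,c$ refer to this last reflector. Comparing residues gives $h_i=ca$. By (4.4), varying the $i$th pair of $\delta$ is the same as varying the last reflector. By (2.1) and the implicit function theorem, we may prescribe $\dot a=b$ and let $\mu$ adjust.

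Work in the coordinates that precede the last step, so that $\Xi=X-c\,ua^{\mathrm T}$. Since $T^{-1}u=-u$, we have $\langle A^j\Xi,u\rangle=-\mu^ja$. Differentiating $\Xi$ gives

$$W_j=y_ja^{\mathrm T}+c\mu^jab^{\mathrm T}$$

for some vectors $y_j$. For $j\le d-2$ this matrix is skew-symmetric by Lemma 3.1, which forces $y_j=-c\mu^jb$. Varying $S$ changes $W_{d-1}$ freely. □

Call $k$ *critical* if $k=nm$, or if $d$ is even and $k=nm-1$.

**Lemma 5.2.** *Let $k$ be critical and $\delta\in\mathcal G_k$. Then $\mathrm d\Phi_k$ is surjective at $(\delta,I)$, and the SPT of $\Phi_k(\delta,S)$ has $r(T)=k$ for every $S$.*

*Proof.* Consider the module

$$\mathcal M=\{g\in\mathbb C[\lambda]^n:\ h_i^{\mathrm T}g(\mu_i)=0\text{ for all }i\}=\{g\in\mathbb C[\lambda]^n:\ H_\delta g\text{ is polynomial}\}.$$

It has a column reduced basis matrix $D$ [9], with column degrees $\nu_1,\dots,\nu_n$. This means that $D\operatorname{diag}(\lambda^{-\nu_i})$ is analytic and nonsingular at infinity. Since $\mathcal M$ has codimension $k$, we have $\sum\nu_i=k$, and $\det D$ is proportional to $\prod(\lambda-\mu_i)$.

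The elements of $\mathcal M$ of degree less than $m$ form a space of dimension $\sum\max(0,m-\nu_i)$. By (4.3) this dimension is $nm-k=\sum(m-\nu_i)$, so no $\nu_i$ exceeds $m$. Thus

$$\text{all }\nu_i\text{ equal }m,\text{ except that one equals }m-1\text{ if }k=nm-1.\tag{5.1}$$

In each critical case, $\nu_i+\nu_j\ge d-1$ for $i\ne j$.

A linear functional annihilating the image of $\mathrm d\Phi_k$ has the form $\sum_{j\le d-2}\operatorname{tr}(\Omega_jW_j)$, with $\Omega_j$ skew-symmetric. Put $\Omega(\lambda)=\sum\lambda^j\Omega_j$. By Lemma 5.1, $h_i^{\mathrm T}\Omega(\mu_i)=0$, so $D^{-1}\Omega$ is polynomial. Hence

$$\Theta=D^{-1}\Omega D^{-\mathrm T}$$

has at most simple poles, with residues of rank at most one. These residues are skew-symmetric, so they vanish, and $\Theta$ is polynomial. At infinity,

$$\Theta_{ij}=O(\lambda^{d-2-\nu_i-\nu_j})=O(\lambda^{-1}),\qquad i\ne j.$$

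Therefore $\Theta=0$ and $\Omega=0$. This proves surjectivity.

For the rank we may take $S=I$. Then $\Xi=X-UG$, where $U$ has columns $\Lambda(\mu_i)a_i$ and $AU=UZ-XR$. For $v\in\mathcal E$ and $j<m$, (3.1) and (3.2) give

$$(T^{-1}v)_j=-(Z^jG)^{\mathrm T}\langle U,v\rangle.$$

By (4.3), the stacked matrices $(Z^jG)^{\mathrm T}$ have full column rank $k$.

It remains to see that $v\mapsto\langle U,v\rangle$ maps $\mathcal E$ onto $\mathbb C^k$. Suppose $Ux$ is orthogonal to $\mathcal E$. Then it lies in the range of $[X\ \cdots\ A^{m-1}X]$, so its first $d-m\ge m$ blocks vanish. By (4.3), $x=0$. Hence $r(T)=r(T^{-1})=k$. □

The next lemma recovers a filter from its frame, and so treats real data.

**Lemma 5.3.** *Let $P$ be real, let $k$ be critical, and let $\Xi=\Phi_k(\delta,S)$ be real, with $\delta\in\mathcal G_k$. If $d$ is even, suppose that $P_d$ and $\widetilde P_d$ have the same inertia. Then the SPT of $\Xi$ has a real factorization with $k$ reflectors.*

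*Proof.* It suffices to find a real filter $H_{\delta_1}S_1$ with $\delta_1\in\mathcal G_k$ and frame $\Xi$. Then $S_1$ is real, and after scaling, $\delta_1$ is closed under conjugation. Order its poles with conjugates adjacent. By (4.2), each partial product that does not split a conjugate pair is real.

Let $\mathcal R_j$ be the space of pairs $(f,g)$ of polynomial vectors of degree at most $j$ with $X\circ f=\Xi\circ g$. It is closed under conjugation. By (3.5),

$$\beta\big((f_1,g_1),(f_2,g_2)\big)=f_1^{\mathrm T}P^{-1}f_2-g_1^{\mathrm T}\widetilde P^{-1}g_2$$

is a polynomial for such pairs. On $\mathcal R_m$ it is $O(\lambda^{2m-d})$ at infinity.

Put $H=H_\delta S$, $D_0=S^{-1}D$ and $F_0=HD_0$, with $D$ as in Lemma 5.2. By (5.1), the columns of $(F_0,D_0)$ lie in $\mathcal R_m$. They span the graph of $H$ over $\mathbb C(\lambda)$, and $\beta$ vanishes on them.

*Case 1: $d$ is odd.* Then $\beta=0$ on $\mathcal R_m$. Its span over $\mathbb C(\lambda)$ is totally isotropic and contains the graph of $H$, so it equals that graph. Hence $H$ is real.

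*Case 2: $d$ is even.* On $\mathcal R_m$, the form $\beta$ is constant. It equals the form $\operatorname{diag}(P_d^{-1},-\widetilde P_d^{-1})$, of signature $(n,n)$, evaluated on the coefficients of $\lambda^m$. Counting equations gives $\dim\mathcal R_m\ge2n$. By (3.1) and (3.2), the columns of $A^jX$ and $A^j\Xi$ for $j<m$ span a space of dimension $nm+r(T)$. So $\dim\mathcal R_{m-1}=nm-k$.

If $k=nm$, taking coefficients of $\lambda^m$ identifies $\mathcal R_m$ with $\mathbb C^{2n}$. Put $\mathcal V=\mathcal R_m$.

If $k=nm-1$, then $\mathcal R_{m-1}$ is spanned by the column $\eta$ of degree $m-1$, which we scale to be real. Let $y$ be its leading coefficient. The polynomial $\beta(\eta,\cdot)$ is $O(\lambda^{-1})$ on $\mathcal R_m$, so $\eta$ and $\lambda\eta$ are orthogonal to $\mathcal R_m$. Thus $y$ is isotropic, and by dimension the coefficients of $\lambda^m$ fill $y^\perp$. Let $\mathcal V$ be a complement of $\operatorname{span}\{\eta,\lambda\eta\}$ in $\mathcal R_m$ that is closed under conjugation. Then $\mathcal V\cong y^\perp/\mathbb Cy$. Subtracting multiples of $\eta$ and $\lambda\eta$ puts the other columns in $\mathcal V$ without changing $H$.

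In both situations the real form on $\mathcal V$ is nondegenerate with signature zero, and the columns of degree $m$ span a maximal isotropic subspace $L_0$. For another maximal isotropic $L\subset\mathcal V$, form $(F_L,D_L)$ from a basis of $L$, together with $\eta$ if present. When $D_L$ is nonsingular, put $H_L=F_LD_L^{-1}$. Isotropy gives $H_L^{\mathrm T}P^{-1}H_L=\widetilde P^{-1}$.

For $L$ near $L_0$, the matrix $D_L$ is column reduced and $\det D_L$ has $k$ simple zeros near the $\mu_i$. So $H_L$ is a filter with data in $\mathcal G_k$, and $X\circ H_L=\Xi$ by (3.4).

The set of $L$ with these properties is constructible. It therefore contains a dense Zariski open subset of the component of maximal isotropic subspaces through $L_0$. Because the signature is zero, this component has a chart by skew-symmetric matrices that is defined over $\mathbb R$, so its real points are Zariski dense. A real $L$ in the set gives the required real filter. □

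## 6 Solve the problem

*Proof of Theorem 2.1.* The bound $r(T)\le\ell(T)$ follows from (3.3) and Lemma 3.2.

*(b)* Let $\mathcal F_k$ be the Zariski closure in $\mathcal F$ of the image of $\Phi_k$. It is irreducible by Lemma 4.2.

We claim that $\mathcal F_k\subset\mathcal F_{k+2}$. Follow a filter with $k$ poles by a reflector with a new pole $\mu\notin\Sigma$, and then by the inverse reflector. Perturb the last reflector so that its pole differs from $\mu$. This is possible because the projection of $\mathcal C$ is a submersion. The product is now a filter with $k+2$ poles, and its frame is arbitrarily close to the original one. This proves the claim.

For critical $k$, Lemma 5.2 shows that $\mathcal F_k$ is a component of $\mathcal F$. By the claim, it contains $\mathcal F_j$ for every $j\equiv k\pmod2$.

If $d$ is even, Lemma 4.3 now gives $\mathcal F=\mathcal F_{nm}\cup\mathcal F_{nm-1}$. The two components differ, since $r\le nm-1$ on the second, while $r=nm$ occurs on the first.

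Let $d$ be odd. The SPT of $\Phi_j(\delta,S)$ satisfies

$$\det T=(-1)^j(\det S)^{-d}.$$

This holds on $\mathcal G_j$ by Lemma 3.2, and on $\mathcal D_j$ by density. Since $\det S=\det(H_\delta S)$, the two filters of Lemma 4.3 have numbers of poles of opposite parity. Hence $\mathcal F=\mathcal F_{nm}$.

Consequently the sets $\Phi_k(\mathcal G_k\times GL_n(\mathbb C))$, for critical $k$, together contain a dense Zariski open subset $\mathcal U_X$ of $\mathcal F$. On each of these sets, $\ell(T)\le k=r(T)$. This proves (b).

*(a)* Let $\Xi$ be the frame of $T$. Applying the above to $\widetilde P$ gives a second dense open set $\mathcal U_\Xi$, whose points are reached from $\Xi$ by at most $nm$ reflectors and a constant congruence. Choose $\Xi_1\in\mathcal U_X\cap\mathcal U_\Xi$.

Go from $X$ to $\Xi_1$, and then reverse the path from $\Xi$ to $\Xi_1$ by Lemma 3.2. Moving the constant congruences to the end gives a factorization of $T$. It has at most $2nm$ reflectors, all with poles outside $\Sigma$.

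*(c)* Reflectors fix the leading coefficient, so a real factorization preserves its inertia.

Conversely, $X$ is a smooth real point of $\mathcal F$. Hence the real frames near $X$ are Zariski dense in its component, and their leading coefficients have the inertia of $P_d$. Choose $\Xi_1$ among them and apply Lemma 5.3 to both paths. For odd $d$ this uses no assumption on inertia, so the two inertias must agree. □

*Proof of Corollary 2.2.* The outer factors in (2.3) have determinant one and are analytic at the eigenvalues and at infinity. So the update preserves all elementary divisors.

Conversely, choose $z_0$ that is not an eigenvalue. Replace $P$ by $\zeta^dP(z_0+1/\zeta)$, and do the same for the other polynomial. The two new polynomials have nonsingular leading coefficients and the same Smith form. Divide both by their first invariant polynomial $g$. The quotients satisfy (H), have the same Smith form, and have the same degree $e\le d$.

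Strictly equivalent complex symmetric pencils are congruent [4, Chapter XII]. So the quotients differ by a constant congruence if $e\le1$, and by an SPT if $e\ge2$. In the second case apply Theorem 2.1(a), with poles avoiding $0$ and the roots of $g$.

Multiplication by $g$ leaves the product $cw$ in each update unchanged. On returning to $\lambda=z_0+1/\zeta$, the pole $\mu$ becomes $\mu_*=z_0+1/\mu$, and

$$\frac1{\zeta-\mu}=-\frac1\mu-\frac1{\mu^2(\lambda-\mu_*)},\qquad cw=-\mu^2c_*w_*.$$

Here $c_*,w_*$ are the reflector data at $(\mu_*,a)$ in the variable $\lambda$. Since $(aw^{\mathrm T})^2=0$, each step becomes an update (2.3) followed by a constant congruence. □

*Proof of Theorem 2.3.* Let $\mathcal P$ be the set of tuples $(P,\lambda_1,\dots,\lambda_d)$, where $P_d$ is nonsingular, the spectrum is simple, and the $\lambda_j$ are distinct eigenvalues. By interpolation, the $\lambda_j$, the matrices $P(\lambda_j)$ and $P_d$ are coordinates on $\mathcal P$. The singular symmetric matrices form an irreducible variety, so $\mathcal P$ is irreducible. It is a finite covering of the set of such $P$, so it suffices to prove both claims generically on $\mathcal P$.

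Let $x_j$ be an eigenvector for $\lambda_j$. For $n\ge d$, the matrix $[x_1\ \cdots\ x_d]$ generically has rank $d$. After deflation it has rank one. By (3.6), a reflector changes each column by a multiple of $a$. Hence at least $d-1$ reflectors are needed.

The tuples for which $d-1$ reflectors suffice form a constructible set, so we need only find a Euclidean open set of them. Take a monic diagonal $P^\circ$ with simple eigenvalues and first entry $q=\prod(\lambda-\lambda_j)$. Apply to it the filter of some $(\mu_i,a_i)_{i=1}^{d-1}\in\mathcal G_{d-1}$ with all $e_1^{\mathrm T}a_i\ne0$, and call the result $P$.

The inverse filter is $H_\delta$ for a factorable $\delta$ belonging to $P$. From $H_\delta=PH_\delta^{-\mathrm T}(P^\circ)^{-1}$, its residue at $\mu_i$ has row direction $a_i^{\mathrm T}$.

Keeping $P$ fixed, vary $(\delta,S)$ and consider the transformed eigenvectors $\tilde x_j$, scaled to equal $e_1$ initially. Use the coordinates of $P^\circ$, so that $\tilde x_j=\langle\Xi,\Lambda(\lambda_j)e_1\rangle$. Lemma 5.1 provides the tangent vectors

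$$\dot\Xi=\Lambda(\mu_i)(a_ib^{\mathrm T}-ba_i^{\mathrm T}).$$

For $e_1^{\mathrm T}b=0$, (3.1) shows that the derivative of $\tilde x_j$ in this direction is

$$\frac{q(\mu_i)\,e_1^{\mathrm T}a_i}{\mu_i-\lambda_j}\,b.$$

Varying $S$ adds an arbitrary vector independent of $j$.

The $d\times d$ matrix with rows $\big[1,\ (\mu_1-\lambda_j)^{-1},\dots,(\mu_{d-1}-\lambda_j)^{-1}\big]$ is nonsingular, since a null vector would give a nonzero polynomial of degree less than $d$ with $d$ roots. Therefore the map from $(\delta,S)$ to the last $n-1$ entries of all the $\tilde x_j$ is a submersion.

By the implicit function theorem, these entries can be made zero for every nearby tuple in $\mathcal P$. The filter remains a product of $d-1$ reflectors, because the inequalities in (2.1) are open conditions.

Now $\widetilde P(\lambda_j)e_1=0$ for all $j$, so $\widetilde P(\lambda)e_1=\prod_j(\lambda-\lambda_j)\,\widetilde P_de_1$. By continuity $e_1^{\mathrm T}\widetilde P_de_1\ne0$. A constant congruence then clears the rest of the first row and column. □

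## 7 Concluding remarks

Under assumption (H), reflectors and constant congruences generate every SPT over $\mathbb C$. So any reduction attainable by an SPT, such as a total decoupling [3] or a best conditioned deflation, is attainable by at most $dn$ elementary steps. For a generic SPT the proof of Lemma 5.3 also shows how to find them: the poles are the eigenvalues of a matrix polynomial of degree at most $\lfloor d/2\rfloor$ obtained from $\mathcal R_m$.

Three questions are not settled here. The largest value of $\ell(T)$ lies between $n\lfloor d/2\rfloor$ and $2n\lfloor d/2\rfloor$, and we do not know it exactly. Theorem 2.3 uses complex reflectors, and the corresponding real count is open. Finally, we give no bound on the condition numbers of the individual factors or of their partial products. Since the poles of a generic factorization can be taken in any order, choosing that order is a natural pivoting problem, and it continues the optimization studied in [12].
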